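\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand\EE{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\ep{\varepsilon}

\begin{document}

\title{Exact nonuniversal exponents of the exclusive queueing process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exclusive queueing process (EQP) in the range $\beta\ge\beta_c$ of the service parameter, where the hopping of customers limits the throughput.
For the backward-sequential update with hopping probability $0<p<1$ and $\beta<1$, simulations have shown nonuniversal critical behavior.
We prove the conjectured location of the critical line in this range, and determine all moments of the length up to constant factors, on and just below that line.
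For $\beta>\beta_c$, the critical average length is of order $t^{1-3/(4\sqrt{1-p})}$ if $p<7/16$, of order $\ln t$ if $p=7/16$, and bounded if $p>7/16$.
The transition thus becomes first order above $p=7/16$, rather than near the numerical estimate $0.7$.
These results follow from a theorem on the continuous-time and parallel EQPs with renewal arrivals of positive variance and with an exponential moment.
It gives the critical exponents as explicit functions of the interarrival variance.
In continuous time with $\beta>\beta_c$, the queue has a stationary state at critical load exactly when the squared coefficient of variation of the interarrival time is below $3/2$, and a finite stationary average length exactly when it is below $3/4$.
\end{abstract}

\maketitle

\section{Introduction}

An ordinary single-server queue with renewal arrivals has very robust critical behavior.
When the interarrival and service times have finite variances, not both zero, there is no stationary state at critical load \cite{Lin}, and the average length diverges like the inverse distance to that load \cite{Kin}.
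The variances affect the prefactor and leave the exponent unchanged.

The exclusive queueing process (EQP) gives the queue a spatial structure \cite{A,YTJN}.
Customers join behind the last one and walk to the server as in the totally asymmetric simple exclusion process (TASEP).
Arita found the stationary state for Poisson arrivals in continuous time \cite{A}, using the matrix product solution of the open TASEP \cite{DEHP}.
Arita and Yanagisawa did the same for the parallel update \cite{AY}.
The critical line has a curved part $\beta<\beta_c$, where the server is the bottleneck, and a straight part $\beta>\beta_c$, where the hopping is.

Arita and Schadschneider simulated the growth $\langle L_t\rangle\sim t^\gamma$ of the length on the straight part \cite{AS1,AS2,AS3}.
They found $\gamma\approx1/4$ for the parallel update.
For the backward-sequential update, however, $\gamma$ depended on the hopping probability $p$.
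It appeared to vanish above $p_c\approx0.7$, which would make the transition first order.
They stressed that the data also allowed convergence for every $p$, or slow divergence for every $p$.
No exact stationary state is known for this update, and even its critical line was inferred from simulations.

In this paper we settle the question.
For the backward update with $0<p<1$ and $\beta_c<\beta<1$, we prove
\begin{align}
 \gamma=\max\left\{0,\ 1-\frac{3}{4\sqrt{1-p}}\right\},\qquad p_c=\frac7{16}.
\end{align}
We also obtain the divergence of the length as the critical line is approached, the stationary tail on the line, and the exponents at the multicritical point $\beta=\beta_c$.
The backward EQP turns out to be a parallel EQP with more regular arrivals.
We therefore treat general renewal arrivals with positive variance and an exponential moment, in both continuous and discrete time.
All our results assume $\beta\ge\beta_c$.

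The mechanism is as follows.
In the maximal-current phase, a TASEP of length $\ell$ carries a current exceeding its limiting value by an amount of order $1/\ell$ \cite{DEHP,KM}.
This pulls a critical queue back toward the server.
The departures fluctuate less than diffusively, so the only noise opposing the pull comes from the arrivals.
For a Markov chain on the half-line with drift of order $1/\ell$, it is well known that the ratio of drift to variance becomes an exponent \cite{Lam,DKW}.
The length of the EQP is not Markovian, and our main task is to justify this picture from an arbitrary configuration, without knowing the stationary state.
We use last-passage percolation \cite{Ro} and its stationary measure on a strip, due to Barraquand, Corwin and Yang \cite{BCY}.

Section II reviews the facts on last-passage percolation that we need.
Section III defines the model and states the results.
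Section IV estimates passage times, and Section V uses them to describe the motion of a long queue.
In Section VI we derive the distribution of the length.
Section VII treats the backward update, and Section VIII concludes.

\section{Review of last-passage percolation}

\subsection{Paths and product measures}

A \emph{cell} is a pair $v=(n,j)$ with $n\in\mathbb Z$ and $j\ge1$, to be read as customer $n$ at site $j$.
Its \emph{level} is $s(v)=2n-j$.
Its successors are $(n+1,j+1)$ and, if $j\ge2$, $(n,j-1)$.
A \emph{path} is a sequence of cells, each a successor of the previous one, so each step raises the level by one.
We sometimes write the same cell as $[n,k]$ with $k=n-j+1$.
Paths are then up-right paths in the half-plane $k\le n$.

Cells carry independent weights $\omega(n,j)$ with parameter $p$ for $j\ge2$ (the bulk) and $\beta$ for $j=1$.
In continuous time the weights are exponential with these rates.
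In discrete time they are geometric on $\{1,2,\dots\}$ with these success probabilities, and we assume $p,\beta<1$ and write $a=\sqrt{1-p}$.
Set
\begin{align}
 \beta_c=\begin{cases}p/2&\text{(continuous)}\\ 1-a&\text{(discrete)}\end{cases},\qquad
 \nu=\frac1{\beta_c},\qquad \mu=2\nu,\qquad
 \sigma_0^2=\begin{cases}\mu^2&\text{(continuous)}\\ \mu(\mu-1)&\text{(discrete)}\end{cases}.
\end{align}
Thus $\sigma_0^2$ is the variance of a memoryless time with mean $\mu$.
We always assume $\beta\ge\beta_c$, and put
\begin{align}
 d=\begin{cases}3/2&(\beta>\beta_c)\\ 1/2&(\beta=\beta_c)\end{cases},\qquad \kappa=\frac{d\,\sigma_0^2}{\mu}.
\end{align}
The centered weight of a path $\Gamma$ is $X(\Gamma)=\sum_{v\in\Gamma}(\omega(v)-\nu)$.
Its maximum over paths from $u$ to $v$ is $X(u,v)$.

Let $\zeta_0$ be the law of a weight with parameter $\beta_c$, and let $\psi$ be its cumulant generating function.
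Then $\psi'(0)=\nu$, $\psi''(0)>0$ and $\psi'''(0)>0$.
For small $|\lambda|$, let $\zeta_\lambda$ be $\zeta_0$ tilted by $e^{\lambda x-\psi(\lambda)}$.

We recall the \emph{Burke property} \cite{BCS}.
If $I\sim\zeta_\lambda$, $I'\sim\zeta_{-\lambda}$ and a bulk weight $\omega$ are independent, then $\omega+(I-I')^+$ and $\omega+(I'-I)^+$ are independent with laws $\zeta_\lambda$ and $\zeta_{-\lambda}$.
Indeed, together with $\min(I,I')$ they define an involution that preserves $I-I'$, $I+I'+2\omega$, and hence the joint law.

Now fill a quadrant with bulk weights, and put independent weights of laws $\zeta_\lambda$ and $\zeta_{-\lambda}$ on its horizontal and vertical axes.
By iterating the Burke property, the passage time $G_\lambda[n,k]$ from the origin is a sum of $n$ independent $\zeta_\lambda$ variables plus a sum of $k$ independent $\zeta_{-\lambda}$ variables.
The two sums need not be independent.

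\subsection{Strip with two boundaries}

Consider the strip $1\le j\le\ell$ in discrete time, with $\ell\ge2$, and the recursion
\begin{align}\label{G}
 G(v)=\omega(v)-1+\max\{G(u):\ u\text{ a predecessor of $v$ in the strip}\}.
\end{align}
This is the model of \cite{BCY} with bulk parameter $a$ and boundary parameters $c_1=(1-\beta)/a\le1$ and $c_2=a$.
By Theorem 1.3 there, the row increments $(G[k+i,k]-G[k,k])_{0\le i<\ell}$, viewed as a Markov chain in $k$, have a unique stationary law.
It is the law of $W_1$, where $(W_1,W_2)$ has density
\begin{align}\label{dens}
 Z^{-1}\,c_1^{M}\,c_2^{M+W_1(\ell-1)-W_2(\ell-1)},\qquad M=\max_{1\le i<\ell}\big(W_2(i)-W_1(i-1)\big),
\end{align}
with respect to two independent walks from $0$ with step distribution $(1-a)a^x$, $x\ge0$.
The theorem also holds with $c_1$ and $c_2$ exchanged.
It yields a solution of \eqref{G} on the whole strip whose increments are invariant in law under $[n,k]\mapsto[n+1,k+1]$.

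\section{Model}

\subsection{Definitions}

Sites are numbered $1,2,\dots$ from the server, and each holds at most one customer.
The length $L$ is the largest occupied site, with $L=0$ for the empty queue, and $N$ is the number of customers.
An arriving customer is placed at site $L+1$.
We consider three update rules.
\begin{itemize}
\item \emph{Continuous time} \cite{A}. A customer hops from $j$ to an empty site $j-1$ at rate $p$, and leaves site $1$ at rate $\beta$.
\item \emph{Parallel update} \cite{AY}. The parameters $p,\beta$ are probabilities. All moves in a time step, including the placement of a new customer, refer to the configuration before that step.
\item \emph{Backward update} \cite{AS1}. In each step a customer first arrives with probability $\alpha$. The customer at site $1$, if any, then leaves with probability $\beta$. Finally the remaining customers, in order from the server, each hop with probability $p$ if the site ahead is empty at that moment.
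\end{itemize}

For the first two rules we allow renewal arrivals.
The interarrival times are independent copies of a positive variable $\tau$, integer-valued in discrete time.
We assume that, for some constant $B$,
\begin{align}\label{class}
 \EE\tau=\mu+\ep,\qquad \sigma^2:=\operatorname{Var}\tau\ge1/B,\qquad \EE e^{\tau/B}\le B .
\end{align}
The configuration $\eta_n$ just after the arrival of customer $n$ is a Markov chain.
Unless stated otherwise it starts from the state $\eta_0=o$ with a single customer at site $1$.

Constants $c,C>0$ depend only on $p,\beta,B$ and on fixed auxiliary parameters, such as the order of a moment.
In particular they do not depend on $\ep$ or on time.
We write $f\asymp g$ for $cg\le f\le Cg$.

\subsection{Results}

Given $\theta>0$, define for $r>0$ and $R\ge1$
\begin{align}
 \Phi_r(R)=\frac{\sum_{1\le x\le R}x^{r-\theta}}{\sum_{1\le x\le R}x^{-\theta}} .
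\end{align}
This function is nondecreasing and satisfies $\Phi_r(zR)\le Cz^{r+1}\Phi_r(R)$ for $z\ge1$.
For fixed $\theta$ and $R\ge2$,
\begin{align}\label{Phi1}
 \Phi_1(R)\asymp\begin{cases}
 R&(\theta<1)\\ R/\ln R&(\theta=1)\\ R^{2-\theta}&(1<\theta<2)\\ \ln R&(\theta=2)\\ 1&(\theta>2).
 \end{cases}
\end{align}

\begin{theorem}\label{T1}
Consider the continuous-time or parallel EQP with $\beta\ge\beta_c$ (and $p,\beta<1$ in discrete time), with arrivals satisfying \eqref{class}. Let
\begin{align}
 \theta=d\,\sigma_0^2/\sigma^2 .
\end{align}
(i) If $\ep\ge0$, then for $r>0$ and $n\ge1$,
\begin{align}
 \EE L(\eta_n)^r\asymp\EE N(\eta_n)^r\asymp\Phi_r(R_n),\qquad R_n=\max\big\{1,\min\{\sqrt n,1/\ep\}\big\}.
\end{align}
(ii) If $\ep>0$, the chain is positive recurrent.
If $\ep=0$, it is null recurrent for $\theta\le1$ and positive recurrent for $\theta>1$.
In the latter case its stationary law satisfies $\PP(L\ge x)\asymp x^{1-\theta}$ for $x\ge1$, with constants that also depend on $\theta$.
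If $\ep<0$, then $\liminf N(\eta_n)/n>0$ almost surely.
\end{theorem}

Memoryless arrivals at critical load have $\theta=d$, in agreement with the exact stationary states \cite{A,AY}.
In continuous time with $\beta>p/2$ and $\ep=0$, we have $\theta=3\mu^2/(2\sigma^2)$.
A stationary state then exists exactly when $\sigma^2/\mu^2<3/2$, and has a finite average length exactly when $\sigma^2/\mu^2<3/4$.
The latter condition holds already when $\tau$ is a sum of two independent identical exponential times.
Stability at critical load is also known for an ordinary queue with deterministic service and scheduled, non-renewal arrivals \cite{AG}, where the cause is different.

\begin{theorem}\label{T2}
Consider the backward EQP, initially empty, with $0<p<1$ and $\beta_c\le\beta<1$. Let
\begin{align}
 \alpha_c=\frac{(1-\sqrt{1-p})^2}{p},\qquad \theta=\frac{d}{\sqrt{1-p}} .
\end{align}
(i) For $r>0$, uniformly in $t\ge1$ and $\alpha_c/2\le\alpha\le\alpha_c$,
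\begin{align}
 \langle L_t^r\rangle\asymp\langle N_t^r\rangle\asymp\Phi_r\big(\min\{\sqrt t,(\alpha_c-\alpha)^{-1}\}\big).
\end{align}
(ii) A stationary state exists for $\alpha<\alpha_c$.
For $\alpha=\alpha_c$ it exists if and only if $\theta>1$, and then $\PP(L\ge x)\asymp x^{1-\theta}$ for $x\ge1$.
For $\alpha>\alpha_c$, $\liminf N_t/t>0$ almost surely.
\end{theorem}

For $\beta>\beta_c$ we have $\theta>3/2$, and $\theta=2$ at $p=7/16$.
By \eqref{Phi1}, the average length behaves as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & $\langle L_t\rangle$ at $\alpha=\alpha_c$ & $\langle L_\infty\rangle$ as $\alpha\uparrow\alpha_c$\\ \hline
 $p<7/16$ & $\asymp t^{1-3/(4\sqrt{1-p})}$ & $\asymp(\alpha_c-\alpha)^{-2+3/(2\sqrt{1-p})}$\\
 $p=7/16$ & $\asymp\ln t$ & $\asymp|\ln(\alpha_c-\alpha)|$\\
 $p>7/16$ & $\asymp1$ & $\asymp1$
\end{tabular}
\end{center}
The order parameter $\lim_t\langle L_t\rangle^{-1}$ of \cite{AS2} is therefore discontinuous at $\alpha_c$ exactly when $p>7/16$.
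At the multicritical point $\beta=\beta_c$, the growth exponent is $1/2$ for $p\le3/4$, equals $1-1/(4\sqrt{1-p})$ for $3/4<p<15/16$, and vanishes for $p\ge15/16$.
Logarithms appear at the two thresholds.

\subsection{Recursion for the passage times}

Consider the continuous-time or parallel EQP.
Customer $n$ arrives at time $A_n$, enters at site $J_n$, and leaves site $j$ at time $T(n,j)$.
Since the waiting times for hopping and service are memoryless, the process can be built from the weights of Section II:
\begin{align}\label{rec}
\begin{split}
 T(n,j)&=\omega(n,j)+\max\{T(n,j+1),\,T(n-1,j-1)\}\qquad(1\le j\le J_n),\\
 J_n&=1+\#\{j\le J_{n-1}:\ T(n-1,j)\ge A_n\}\qquad(n\ge1).
\end{split}
\end{align}
Here $T(n,J_n+1)$ means $A_n$.
We call the cells $(n,j)$ with $1\le j\le J_n$ \emph{active}, and omit $T(n-1,j-1)$ unless it refers to an active cell.
The customers of the initial configuration are labeled $0,-1,\dots$ from the back.
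For them, $A_n=0$ and $J_n$ is the initial site.
Note that $L(\eta_n)=J_n$.

By induction in \eqref{rec}, an additional customer ahead of the first one can only increase all $J_n$ and $T(n,j)$.
Hence, from $o$, both $L(\eta_n)$ and $N(\eta_n)$ are stochastically nondecreasing in $n$.

We use three further consequences of \eqref{rec}.
For a path $\Gamma$ starting at a cell of customer $i$, put $T(\Gamma)=A_i+\sum_{v\in\Gamma}\omega(v)$.
\begin{itemize}
\item[(P1)] If $(n,j)$ is active, so is $(n,j-1)$ for $j\ge2$. The other successor $(n+1,j+1)$ is active if $n<0$, or if $T(n,j)\ge A_{n+1}$.
\item[(P2)] If $\Gamma$ consists of active cells and ends at $v$, then $T(v)\ge T(\Gamma)$.
\item[(P3)] For every active $v$, equality holds in (P2) for some path starting either at $(i,J_i)$ with $i\le0$, or at $(i,1)$ with $i\ge1$.
\end{itemize}
For (P3), trace the maxima in \eqref{rec} backward.
One can continue past an entry cell with $n\ge1$ and $J_n\ge2$, because $T(n-1,J_n-1)\ge A_n$.

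\section{Passage times}

For a random variable $V$ depending on a large parameter $x$, we write $V\prec y$ or $V=O_\prec(y)$ if $\|V\|_r\le C_{r,\delta}\,x^\delta y$ for all $r\ge1$ and $\delta>0$.
This relation is preserved under maxima of polynomially many variables.
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $C_Kx^{-K}$ for every $K$.

The first estimate uses a change of measure that goes back to Rains \cite{Ra,EJS}.

\begin{lemma}\label{mgf}
Suppose that the paths from $u$ to $v$ have $k$ cells, and that the sites of $u$ and $v$ differ by $D$.
For all sufficiently small $\lambda\ge0$,
\begin{align}
 \ln\EE e^{\lambda X(u,v)}\le C\lambda^2(1+D)+C\lambda^3k .
\end{align}
\end{lemma}

\begin{pf}
By stochastic domination we may take $\beta=\beta_c$, so that the weights on the diagonal have law $\zeta_0$.
Translate so that $u=[i,1]$ and $v=[n_1,k_1]$.
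Add a row $0$ carrying independent weights $I_1,I_2,\dots$, and let $H$ be the passage time from $[1,0]$ to $v$.

If the $I$'s have law $\zeta_0$, apply the Burke property along rows $1,\dots,k_1$, starting each row at the diagonal.
It shows that $H-\sum_{l\le n_1}I_l$ is a sum of $k_1$ independent $\zeta_0$ variables.
If instead the $I$'s have law $\zeta_{-\lambda}$, changing the measure back to $\zeta_0$ gives
\[
 \EE e^{\lambda H}=e^{k_1\psi(\lambda)-n_1\psi(-\lambda)}.
\]
Now $H\ge\sum_{l\le i}I_l+X(u,v)+\nu k$, and the two random terms on the right are independent. Hence
\[
 \ln\EE e^{\lambda X(u,v)}\le k_1\psi(\lambda)-(n_1-i)\psi(-\lambda)-\lambda\nu k .
\]
Expand $\psi$ to second order, using $k_1+n_1-i=k$ and $|k_1-n_1+i|\le1+D$.
\end{pf}

The second estimate shows that a path can change its site at small cost.
Its proof is a crude form of the exit-point argument of \cite{BCS}.

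\begin{lemma}\label{rect}
Let $w'=\lfloor w^{0.9}\rfloor$, $u=(n,j)$ with $j>3w$, and $v=(n+w,j-w')$.
Then $X(u,v)\ge-Cw^{0.8}$ w.o.p.\ in $w$.
\end{lemma}

\begin{pf}
The paths from $u$ to $v$ fill a bulk rectangle with sides $n_1=w+1$ and $k_1=w+w'+1$.
Attach axes to it as in Section II, and put $f(\lambda)=n_1\psi'(\lambda)+k_1\psi'(-\lambda)$.
Then $G_\lambda[n_1,k_1]=f(\lambda)+O_\prec(\sqrt w)$.
Since $f''\asymp w$ near $0$ and $f'(0)=O(w')$, there is a critical point $\lambda_*=O(w'/w)$, and
\[
 f(\lambda_*)=\nu(n_1+k_1)-O(w^{0.8}).
\]
Suppose that the optimal path for $G_{\lambda_*}$ uses $e$ weights on the horizontal axis.
The same path is admissible for $\lambda'=\lambda_*+w^{-1/4}$. Therefore
\[
 e\,\big(\psi'(\lambda')-\psi'(\lambda_*)\big)\le f(\lambda')-f(\lambda_*)+O_\prec(\sqrt w)=O_\prec(\sqrt w),
\]
so $e\prec w^{3/4}$.
For the vertical axis, use $\lambda_*-w^{-1/4}$ instead.
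Removing the axis weights leaves a path in the rectangle of weight at least $f(\lambda_*)-O_\prec(w^{3/4})$.
Extend it back to $u$.
\end{pf}

The third estimate gives the finite-size correction and shows that the fluctuations are smaller than diffusive.
Related bounds for exponential weights were used to study mixing of the open TASEP \cite{Sch}.

\begin{lemma}\label{strip}
Let $Y(u,k)$ be the maximum of $X$ over paths in the strip $j\le\ell$ that start at $u$ and have $k$ cells.
Uniformly in $u$ and $k\le\ell^2$,
\begin{align}
 Y(u,k)=-\frac{\kappa k}{2\ell}+O_\prec(\ell^{3/4}).
\end{align}
\end{lemma}

\begin{pf}
\emph{A flat solution.}
In discrete time, let $G$ be the stationary solution of \eqref{G} and put $U=G-(\nu-1)s$.
Then $U(v)=\omega(v)-\nu+\max_uU(u)$, the maximum being over predecessors in the strip.

Both exponents in \eqref{dens} are nonnegative, and $Z\ge c\ell^{-3/2}$ by Appendix \ref{app}.
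The density \eqref{dens} is thus at most $C\ell^{3/2}$.
The reference walks have mean step $\nu-1$, so $U$ varies by $O_\prec(\sqrt\ell)$ along a row.
The increments along columns form a stationary Markov chain for the reflected strip, in which $c_1$ and $c_2$ are exchanged.
By uniqueness of its stationary law, the same bound holds along columns.
Two cells whose levels differ by at most $\ell$ are joined by a bounded number of row and column segments.
Together with Appendix \ref{app}, this gives
\begin{align}\label{flat}
 U(v)-U(v')\prec\sqrt\ell\quad\text{if }|s(v)-s(v')|\le\ell,\qquad
 \EE\,[U(n+1,1)-U(n,1)]=-\frac\kappa\ell+O(\ell^{-2}).
\end{align}
The Appendix also constructs such a $U$ in continuous time.

\emph{Approximate additivity.}
Let $Y_{t_1,t_2}$ be the maximum of $X$ over paths in the strip from level $t_1+1$ to level $t_2$, where $t_2-t_1\le\ell^2$.
Iterate the recursion for $U$ and use \eqref{flat} on level $t_1$.
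The maximum over the paths with a prescribed last cell $v$ is then $U(v)-U(u)+O_\prec(\sqrt\ell)$, for any $u$ on level $t_1$.
So prescribing the last cell changes $Y_{t_1,t_2}$ by $O_\prec(\sqrt\ell)$.
The same holds for the first cell, because reversing the levels preserves the law of the weights.
It follows that
\begin{align}
 \EE Y_{t_1,t_2}&=-\frac{\kappa(t_2-t_1)}{2\ell}+O_\prec(\sqrt\ell),\label{mean}\\
 Y_{t_1,t_3}&=Y_{t_1,t_2}+Y_{t_2,t_3}+O_\prec(\sqrt\ell)\qquad(t_3-t_1\le\ell^2).\label{add}
\end{align}

\emph{Short blocks.}
Let $Y=Y_{t,t+b}$ with $b\le\ell^{3/2}$.
Lemma \ref{mgf} with $\lambda=\ell^{-1/2}$ gives $Y^+\prec\sqrt\ell$.
For the negative part, fix $0<\delta<1/2$ and take at least $\ell^\delta/2$ disjoint bulk substrips of width $\lfloor\ell^{1-\delta}\rfloor$.
Their block maxima $Y'$ are independent and at most $Y$.
Equation \eqref{mean} with $\beta=p$ applies to them, so
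\[
 \EE (Y')^-=\EE (Y')^+-\EE Y'\le C\ell^{1/2+\delta}.
\]
By Markov's inequality and independence, w.o.p.\ one of them is at least $-2C\ell^{1/2+\delta}$.
Since always $Y\ge-\nu b$, and $\delta$ is arbitrary, we obtain $Y\prec\sqrt\ell$.

\emph{Long paths.}
Divide the $k$ levels into $O(\sqrt\ell)$ blocks of at most $\ell^{3/2}$ levels.
By \eqref{add} and the previous step, resampling one block changes $Y_{t,t+k}$ by $O_\prec(\sqrt\ell)$.
The martingale differences obtained by revealing the blocks in turn obey the same bound.
Burkholder's inequality gives
\[
 Y_{t,t+k}-\EE Y_{t,t+k}\prec(\sqrt\ell\cdot\ell)^{1/2}=\ell^{3/4}.
\]
Now use \eqref{mean} and prescribe the first cell.
\end{pf}

\section{Motion of a long queue}

In this section $\ep\ge0$.
The length itself can change quickly when the configuration is atypical, so we use a more stable measure of size.
If customers $0,-1,\dots$ of $\eta$ occupy sites $x_0>x_{-1}>\cdots$, put
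\begin{align}
 h(\eta)=\max_i\,(x_i-2i).
\end{align}
Then $N\le L\le h\le2L-1$, and $h=1$ only for $\eta=o$.
Write $h_n=h(\eta_n)$. We have $h_{n+1}\le h_n+2$ and
\begin{align}\label{hm}
 h_m=\max\{2m-s(v):\ v=(n,j)\text{ active},\ n\le m,\ T(v)>A_m\}.
\end{align}

Let $S_n=A_n-\mu n$ for $n\ge0$, a random walk with mean step $\ep$.
For a path $\Gamma$ from a cell $u$ of customer $i$ to a cell $v$,
\begin{align}\label{id}
 T(\Gamma)-A_m=\big[A_i-\nu(s(u)-1)\big]+X(\Gamma)-S_m-\nu\,(2m-s(v)).
\end{align}
If $u=(i,J_i)$ with $i\le0$, the bracket is at most $\nu(h_0+1)$.
Equality holds for a cell $u_*$ of level $-h_0$.
If $u=(i,1)$ with $i\ge1$, the bracket is $S_i+2\nu$.
By (P3) and \eqref{hm}, there is therefore a path $\Gamma$ of active cells, ending on level $2m-h_m$, such that
\begin{align}\label{up}
 \nu h_m<X(\Gamma)-S_m+\begin{cases}\nu(h_0+1)&\text{if it starts at $(i,J_i)$, $i\le0$,}\\ S_i+2\nu&\text{if it starts at $(i,1)$, $1\le i\le m$.}\end{cases}
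\end{align}

\begin{lemma}\label{block}
Let $m\ge1$ and $\ep^2m\le1$.
The following hold uniformly over initial configurations, with $h=h_0$.

(a) If $h\le x$ and $m\le16x^{1.97}$, then $\max_{n\le m}h_n\le h+x^{0.99}$ w.o.p.\ in $x$.

(b) If $m\le16h^{1.97}$, then w.o.p.\ in $h$,
\begin{align}\label{step}
 \Big|\nu(h_m-h)+S_m+\frac{\kappa m}{h}\Big|\le Ch^{0.96}.
\end{align}
\end{lemma}

\begin{pf}
Since $\ep^2m\le1$, we have $S_n\prec\sqrt n$ for $n\le m$.

(a) The paths in \eqref{up} have at most $2m+x$ cells and polynomially many possible endpoints.
Lemma \ref{mgf} bounds their centered weights above by $O_\prec(x^{0.985})$.
Apply \eqref{up} for each $n\le m$.

(b) \emph{Upper bound.}
By (a), w.o.p.\ all active cells of customers up to $m$ lie in the strip of width $\ell_+=\lceil h+h^{0.99}\rceil$.
In the first case of \eqref{up}, the path has $2m+O(h)$ cells. Lemma \ref{strip} gives
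\[
 X(\Gamma)\le-\kappa m/\ell_++O(h^{0.8})\le-\kappa m/h+Ch^{0.96}.
\]
In the second case $X(\Gamma)+S_i+2\nu\le h^{0.99}$ w.o.p., which gives a smaller bound.

\emph{Lower bound.}
We construct a path from $u_*$ and show that it stays active until it reaches customer $m$.
Suppose that an initial segment is active, has centered weight $X$, and ends at $(n,j)$ with $0\le n<m$.
By (P1), (P2) and \eqref{id}, the cell $(n+1,j+1)$ is active provided that
\begin{align}\label{slack}
 \nu(h-j-1)+X\ge S_{n+1}.
\end{align}
All other steps are automatically active.
Put $\ell_-=\lfloor h-h^{0.99}\rfloor$.
The path has three parts, of which the first two are omitted if $u_*$ already lies in the strip $j\le\ell_-$.

First, take $D=\lceil h^{0.96}\rceil$ steps toward the server without changing the customer.
Along this part $X\ge-Ch^{0.96}$.
At its end, the left side of \eqref{slack} is at least the sum of $D+1$ bulk weights minus $2\nu$.
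This is at least $D/(2p)$ w.o.p.

Second, follow optimal paths from Lemma \ref{rect} with $w=\lfloor\sqrt h\rfloor$, until one of them ends below site $3h/4$.
Each starts one site below the end of the previous part.
There are $O(h^{0.55})$ of them, with $O(h^{1.05})$ cells in total.
Each completed one lowers $X$ by at most $Ch^{0.4}$, and an unfinished one by at most $Cw$.
The site never exceeds its value at the start of this part by more than $w$.
The left side of \eqref{slack} therefore stays above $D/(2p)-Ch^{0.95}$.
The right side is $O_\prec(h^{0.525})$, so \eqref{slack} holds w.o.p.

Third, let $u$ be the cell one site further down, or $u_*$ if the first two parts were omitted.
Follow an optimal path for $Y(u,\ell_-^2)$ in the strip of width $\ell_-$.
Apply Lemma \ref{strip} to this whole path and to each of its final segments.
Subtracting shows that its first $k$ cells have centered weight at least $-\kappa k/(2\ell_-)-h^{0.8}$, for all $k$, w.o.p.

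A path from $u_*$ has at most $2m+h$ cells belonging to customers up to $m$.
Hence all initial segments of our path in that range satisfy
\begin{align}\label{Xlow}
 X\ge-\kappa m/h-Ch^{0.96}.
\end{align}
On the third part, the left side of \eqref{slack} is thus at least $\nu h^{0.99}-Ch^{0.97}$.
The right side is $O_\prec(h^{0.985})$.
So w.o.p.\ the path reaches customer $m$ through active cells.

Let $v$ be its first cell with $T(v)>A_m$, which exists because every active cell of customer $m$ has this property.
By \eqref{hm}, $h_m\ge2m-s(v)$.
If $v=u_*$, this gives $\nu(h_m-h)\ge\mu m\ge-S_m$.
Otherwise the preceding cell $v'$ has $T(v')\le A_m$.
Then (P2) and \eqref{id}, applied to the segment ending at $v'$, give $\nu h_m\ge\nu h+X-S_m$.
In both cases the lower bound in \eqref{step} follows, using \eqref{Xlow} in the second.
\end{pf}

\section{Distribution of the length}

Until Section VI D we assume $\ep\ge0$.
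Let $P$ be the transition kernel of $(\eta_n)$.
For $0<\rho\le1/2$, define the probability measure and the scale
\begin{align}
 \pi=\pi_\rho=\sum_{n\ge0}\rho(1-\rho)^nP^n(o,\cdot),\qquad R=\max\big\{1,\min\{\rho^{-1/2},1/\ep\}\big\}.
\end{align}
For every $m$,
\begin{align}\label{bal}
 \pi=(1-\rho)^m\pi P^m+\sum_{n<m}\rho(1-\rho)^nP^n(o,\cdot).
\end{align}
This identity replaces the unknown stationary state.
We measure $\pi$ through the normalized dyadic masses
\begin{align}
 q_k=2^{(\theta-1)k}\,\pi(2^k\le h<2^{k+1}),\qquad k\ge0 .
\end{align}
Note that $q_0=\pi(o)\ge\rho$, that $\theta=2\kappa\nu/\sigma^2$, and that $\theta$ is bounded in terms of $p$ and $B$.

\subsection{Rough bounds}

\begin{lemma}\label{rough}
(a) $\pi(h\ge y)\le CR^6e^{-cy/R}$ for all $y\ge0$.

(b) $\pi(h\le y)\le C_y\,q_0$ for each fixed $y$.

(c) There are constants $k_0$ and $K_0$ such that $\pi(2^k\le h\le2^{3k})\ge c\,2^{-K_0k}q_0$ whenever $k\ge k_0$ and $2^k\le R$.
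\end{lemma}

\begin{pf}
(a) Starting from $o$, inequality \eqref{up} gives $\nu h_n<2\nu+X((i,1),v)-(S_n-S_i)$ for some $0\le i\le n$ and some $v$.
With $k=n-i$, the path has at most $2k+1$ cells.
The weights are independent of the arrivals, so Lemma \ref{mgf} and \eqref{class} give, for small $\lambda$,
\[
 \pi(h\ge y)\le Ce^{-\lambda\nu y}\sum_{k\ge0}(k+1)^2e^{(C\lambda^2-\lambda\ep-\rho)k}.
\]
Take $\lambda=c'/R$ with $c'$ small.
Then $\lambda\ep+\rho\ge c'/R^2\ge2C\lambda^2$, and the bound follows.

(b) By \eqref{bal}, it suffices to show that from $h\le y$ the chain is at $o$ after $\lceil y\rceil$ steps with probability at least $c_y$.
In continuous time $\PP(\tau\ge\mu/2)\ge c$, and the queue can empty within time $\mu/2$.

In discrete time $\EE\tau\ge\mu>2$, so $\PP(\tau\ge3)\ge c$ by \eqref{class}.
A customer attaining the maximum in the definition of $h$ is never blocked.
Hence a time step in which all possible moves succeed lowers that maximum or empties the queue.
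If $\tau\ge3$ and the first three steps are of this kind, then $h_{n+1}\le\max\{h_n-1,1\}$.
Repeating this proves the claim.

(c) We first show that, for large $y\le R$, the size passes from at least $y$ to at least $2y$ with probability at least $c$, in a deterministic number of steps not exceeding $y^2$.
Put $m=\lfloor y^{1.97}\rfloor$, $I=\lfloor y^2/m\rfloor$ and
\[
 z_i=y-\frac{S_{im}+2\kappa im/y}{\nu}-i\,y^{0.965}.
\]
We have $0\le\ep y\le1$ and $Iy^{0.965}=o(y)$.
By Donsker's theorem, which is uniform under \eqref{class}, the following event has probability at least $c$: $y/2\le z_i\le4y$ for all $i\le I$, and $z_I\ge2y$.
Apply Lemma \ref{block}(b) at the times $im$.
Since $z-Cz^{0.96}$ is increasing for large $z$, induction gives $h_{im}\ge z_i$ for all $i\le I$ on this event, apart from an overwhelmingly small probability.

From $o$, any fixed size is exceeded after a fixed number of steps with probability at least $c$, since the first service can be long.
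Successive doublings then give $\PP(h_n\ge2^k)\ge c\,2^{-K_0k}$ for some $n\le C+4^k$.
Also $h_n\le2n+1\le2^{3k}$ and $(1-\rho)^n\ge c$.
Now use \eqref{bal}.
\end{pf}

\subsection{Balance between neighboring scales}

Fix a smooth function $\chi\ge0$ of integral one, positive exactly on $(1/2,4)$.
For $k\ge1$, put $\chi_k(y)=2^{-k}\chi(2^{-k}y)$ and $\bar q_k=\pi(h^\theta\chi_k(h))$. Then
\begin{align}\label{qq}
 cq_k\le\bar q_k\le C(q_{k-1}+q_k+q_{k+1}).
\end{align}
Let $\delta=0.01$, and enlarge $k_0$ as needed.

\begin{lemma}\label{diff}
If $k\ge k_0$ and $x=2^k\le R^{1.01}$, then $\bar q_k-\bar q_{k+1}=\Theta_k+E_k$, where
\begin{align}
 c(\ep x+\rho x^2)\,q_k\le\Theta_k&\le C\ep x\sum_{|i-k|\le2}q_i+C\rho x\sum_{i\ge k-1}2^iq_i,\label{Theta}\\
 |E_k|&\le C_K\,2^{-\delta k}\sum_{i\ge0}2^{-K|i-k|}q_i\qquad\text{for every }K.\label{E}
\end{align}
\end{lemma}

\begin{pf}
Define a test function by $F(y)=0$ for $y\le0$ and
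\[
 F'(y)=y^\theta\int_{y/(2x)}^{y/x}\chi(z)\,dz\qquad(y>0).
\]
Its derivative is nonnegative and supported in $[x/2,8x]$, and
\begin{align}\label{ode}
 F''(y)-\frac\theta yF'(y)=y^\theta\big(\chi_k(y)-\chi_{k+1}(y)\big).
\end{align}
Moreover $|F^{(l)}|\le Cx^{1+\theta-l}$ for $0\le l\le3$.
On $[x,2x]$ we have $F\ge cx^{1+\theta}$ and $F'\ge cx^\theta$.
Take $m=\lfloor x^{1.97}\rfloor$.
Since $R\ge x^{1/1.01}$, both $\ep^2m$ and $\rho m$ are at most $x^{-\delta}$.

Suppose first that the initial size satisfies $x/4\le h\le16x$.
By Lemma \ref{block}(b),
\[
 \EE F(h_m)=\EE F(h+\Delta)+O(x^{\theta+0.96}),\qquad \Delta=-\frac{S_m+\kappa m/h}{\nu}.
\]
Here $\EE\Delta=-m(\ep+\kappa/h)/\nu$, $\EE\Delta^2=m\sigma^2\nu^{-2}(1+O(x^{-\delta}))$ and $\EE|\Delta|^3\le Cm^{3/2}$.
Taylor's formula and $\theta=2\kappa\nu/\sigma^2$ give
\begin{align}\label{gen}
 \frac{\EE F(h_m)-F(h)}m=\frac{\sigma^2}{2\nu^2}\Big(F''(h)-\frac\theta hF'(h)\Big)-\frac\ep\nu F'(h)+O(x^{\theta-1-\delta}).
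\end{align}

For other initial sizes, the derivatives of $F$ vanish at $h$.
If $h<x/4$, Lemma \ref{block}(a) makes the left side of \eqref{gen} $O(x^{-K})$ for every $K$.
If $h>16x$, Lemma \ref{block}(b) makes it $O(h^{-K})$ for every $K$.

Now evaluate \eqref{bal} on $F(h)$.
By Lemma \ref{block}(a) and $\rho\le q_0$, the last sum there contributes $O(x^{-K})q_0$. Thus
\[
 \frac{\pi(P^mF-F)}m=\rho'\,\pi(F)+O(x^{-K})\,q_0,\qquad \rho'=\frac{(1-\rho)^{-m}-1}m\asymp\rho .
\]
Integrate \eqref{gen} against $\pi$ and use \eqref{ode}.
This gives the stated identity with
\[
 \Theta_k=\frac{2\nu^2}{\sigma^2}\Big(\frac\ep\nu\,\pi(F')+\rho'\,\pi(F)\Big).
\]
The bounds on $F$ and $F'$ give \eqref{Theta}, and the errors listed above give \eqref{E}.
\end{pf}

\begin{proposition}\label{mass}
For every $K$ and all $k\ge0$,
\begin{align}\label{qup}
 q_k\le C_K\,q_0\min\{1,R2^{-k}\}^K .
\end{align}
There is a constant $k_1$ such that $\bar q_k\ge cq_0$ for $k_1\le k\le\log_2R-k_1$.
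\end{proposition}

\begin{pf}
\emph{Uniform upper bound.}
Let $Q=\sup_kq_k$, which is finite by Lemma \ref{rough}(a).
The same lemma puts at least half of the mass of $\pi$ on $h\le CR^{1.01}$, so $Q\ge cR^{-2}$.
Using it once more,
\begin{align}\label{far}
 q_k\le C_K2^{-Kk}Q\qquad\text{if }2^k>R^{1.01}.
\end{align}
In the range of Lemma \ref{diff}, $\bar q_{k+1}\le\bar q_k+C2^{-\delta k}Q$.
Choose a sufficiently large constant $k_2\ge k_0$ and sum this from $k_2$.
With \eqref{qq} and \eqref{far}, we get
\[
 Q\le C\max_{i\le k_2+1}q_i+Q/2 .
\]
Lemma \ref{rough}(b) now gives $Q\le Cq_0$.

\emph{Decay beyond $R$.}
If $k\ge k_0$ and $R\le2^k\le R^{1.01}$, then \eqref{Theta} gives $\Theta_k\ge c(2^k/R)q_k$.
Also $\Theta_k\le\bar q_k+|E_k|$. Hence
\[
 q_k\le C_K\,R2^{-k}\sum_i2^{-K|i-k|}q_i\qquad\text{for every }K.
\]
Together with \eqref{far}, this improves \eqref{qup} from any exponent to the next.
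The exponent zero is the bound just proved, so \eqref{qup} follows by induction.
Inserting it in \eqref{Theta}, we find
\begin{align}\label{Tsmall}
 \Theta_k\le Cq_0\,2^k/R\qquad(k\ge k_0,\ 2^k\le R).
\end{align}

\emph{Lower bound.}
Suppose that it fails.
Then for each $n$ there are an arrival law satisfying \eqref{class} with $\ep\ge0$, a value of $\rho$, and an index $k(n)\in[n,\log_2R-n]$ such that $\bar q_{k(n)}<q_0/n$.
Pass to a subsequence along which $q_k/q_0\to v_k$ for every $k$.
The sequence $(v_k)$ is bounded.
Sum Lemma \ref{diff} from a fixed $k\ge k_0$ to $k(n)-1$.
By \eqref{Tsmall}, the terms $\Theta_i$ contribute at most $C2^{-n}q_0$.
Dominated convergence gives
\[
 v_k\le C_K\sum_{i\ge k}2^{-\delta i}\sum_{l\ge0}2^{-K|l-i|}v_l\qquad\text{for every }K .
\]
Thus $v_k=O(2^{-bk})$ implies $v_k=O(2^{-(b+\delta)k})$, and $v_k$ decays faster than every power of $2^{-k}$.
But $R\to\infty$ along the sequence, so Lemma \ref{rough}(c) gives $\sum_{i=k}^{3k}2^iv_i\ge c\,2^{-K_0k}$ for all $k\ge k_0$.
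This is a contradiction.
\end{pf}

\subsection{Average values}

We now prove Theorem \ref{T1}(i).
Summing Proposition \ref{mass} over dyadic scales gives $\pi(h^r)\asymp q_0\sum_{x\le R}x^{r-\theta}$ for every $r\ge0$.
The case $r=0$ determines $q_0$. Since $L\asymp h$,
\begin{align}\label{res}
 \pi(o)\asymp\Big(\sum_{1\le x\le R}x^{-\theta}\Big)^{-1},\qquad \pi(L^r)\asymp\Phi_r(R).
\end{align}

The same estimate holds for $N$.
The upper bound follows from $N\le L$.
For the lower bound, suppose that $h\ge x$, with $x\le R$ large.
The last customer must make at least $x/2-1$ hops before leaving.
For small $c'$, with probability at least $1/2$ this takes longer than the next $\lfloor c'x\rfloor$ interarrival times.
By \eqref{bal}, $\pi(N\ge c'x)\ge c\,\pi(h\ge x)$.
Multiply by $x^r$, sum over dyadic $x\le R$, and use $N\ge1$ and Proposition \ref{mass}.
This gives $\pi(N^r)\ge c\Phi_r(R)$.

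It remains to remove the average over time.
Let $f(n)$ be $\EE L(\eta_n)^r$ or $\EE N(\eta_n)^r$, which is nondecreasing.
The choice $\rho=1/(2n)$ gives $f(n)\le C\Phi_r(R_n)$.
Next choose $\rho=K/n$ for a large constant $K$.
By the upper bound just proved, the times $n'>n$ contribute to $\sum_{n'}\rho(1-\rho)^{n'}f(n')$ at most
\[
 C\Phi_r(R)\sum_{n'>n}\rho(1-\rho)^{n'}(\rho n')^{(r+1)/2}.
\]
For large $K$ this is less than half of the whole average.
Hence $f(n)\ge c\Phi_r(R)\ge c\Phi_r(R_n)$ for $n\ge2K$.
For smaller $n$, use $f\ge1$.
\hfill$\square$

\subsection{Critical line}

We next prove Theorem \ref{T1}(ii).
For $\ep\ge0$, the proof of Lemma \ref{rough}(b) shows that the chain is irreducible and aperiodic on the states reachable from $o$.
Let $\rho\to0$ in \eqref{res}.
If $\ep>0$, or if $\ep=0$ and $\theta>1$, then $\pi_\rho(o)$ stays bounded away from zero.
The chain is then positive recurrent and $\pi_\rho$ converges to its stationary law.
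For $\ep=0$, Proposition \ref{mass} gives the tail $x^{1-\theta}$.
If $\ep=0$ and $\theta\le1$, then $\pi_\rho(o)\to0$, while
\[
 \sum_n(1-\rho)^nP^n(o,o)=\pi_\rho(o)/\rho\ge c\rho^{-1/2}\to\infty .
\]
So the chain is null recurrent.

Now let $\ep<0$.
Apply Lemma \ref{strip} with $\ell$ of order $\sqrt k$, and use the last $O(\ell)$ steps to return to site $1$.
This shows that $\EE X((0,1),(k,1))\ge-C\sqrt k$.
We can therefore fix $k$ such that the optimal uncentered weight from $(0,1)$ to $(k,1)$, without the first cell, has mean greater than $k\EE\tau$.

Starting at the active cell $(n_0,1)$, concatenate such optimal paths.
Their weights $Z_1,Z_2,\dots$ are independent and identically distributed.
By (P1) and (P2), the whole path is active if
\[
 \omega(n_0,1)+Z_1+\dots+Z_i\ge A_{n_0+(i+1)k}-A_{n_0}\qquad\text{for all }i\ge0 .
\]
This event has positive probability, by the law of large numbers and because $\omega(n_0,1)$ is unbounded and independent of the other terms.
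By ergodicity it occurs for some $n_0$ almost surely. Hence
\begin{align}\label{div}
 \liminf_{n\to\infty}\frac{T(n,1)}n>\EE\tau=\lim_{n\to\infty}\frac{A_n}n ,
\end{align}
which implies $\liminf N(\eta_n)/n>0$.
\hfill$\square$

\section{Backward update}

Finally we prove Theorem \ref{T2}.
Label the customers of the backward EQP by $n=0,1,\dots$.
Customer $n$ arrives in step $A'_n$, enters at site $J_n$, and leaves site $j$ in step $T'(n,j)$.
A customer may move in the step of arrival, and may enter a site in the step in which it is vacated. Therefore
\begin{align}\label{recb}
\begin{split}
 T'(n,j)&=\omega(n,j)+\max\{T'(n,j+1),\,T'(n-1,j-1)-1\},\qquad T'(n,J_n+1)=A'_n-1,\\
 J_n&=1+\#\{j\le J_{n-1}:\ T'(n-1,j)\ge A'_n\}.
\end{split}
\end{align}
The substitution
\begin{align}\label{map}
 T(n,j)=T'(n,j)+n,\qquad A_n=A'_n+n-1
\end{align}
turns \eqref{recb} into \eqref{rec}, up to the choice of time origin.
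So the entry sites are those of a parallel EQP $(\eta_n)$ whose interarrival time is one plus a geometric variable on $\{1,2,\dots\}$ with parameter $\alpha$:
\begin{align}
 \EE\tau=1+\frac1\alpha,\qquad\sigma^2=\frac{1-\alpha}{\alpha^2}.
\end{align}
Since $\mu-1=(1+a)/(1-a)=1/\alpha_c$, we have $\ep=1/\alpha-1/\alpha_c$.
At $\alpha=\alpha_c$, the variance is $(\mu-1)(\mu-2)$, and
\begin{align}
 \frac{d\,\sigma_0^2}{\sigma^2}=\frac{d\,\mu}{\mu-2}=\frac d{\sqrt{1-p}} .
\end{align}
This is the source of the nonuniversality: the backward update multiplies the effective arrival variance by $\sqrt{1-p}$, and leaves the restoring drift unchanged.

For $\alpha_c/2\le\alpha\le\alpha_c$, condition \eqref{class} holds with one $B$, and $\ep\asymp\alpha_c-\alpha$.
The exponent $d\sigma_0^2/\sigma^2$ differs from its critical value by $O(\ep)$.
This changes $\Phi_r(R_n)$ only by a bounded factor, because $R_n\le\max\{1,1/\ep\}$.

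We return to real time.
Let $L_t,N_t$ be the values at the end of step $t$.
Then $1+L_{A'_n-1}=J_n$.
Also $1+N_{A'_n-1}\ge N(\eta_n)$, because $T(i,1)>A_n$ with $i<n$ implies $T'(i,1)\ge A'_n$.
An arrival is independent of the preceding configuration, so for $g\ge0$,
\begin{align}\label{see}
 \alpha\sum_{t'<t}\EE\, g(1+L_{t'})=\sum_{n\ge0}\EE\big[g(J_n);\ A'_n\le t\big].
\end{align}
The corresponding identity holds for the number of customers.
As in Section III C, starting the system one step earlier can only increase the variables in \eqref{recb}.
Thus $L_t$ and $N_t$ are stochastically nondecreasing in $t$.

Take $g(x)=x^r$.
Only $n<t$ contribute to \eqref{see}, so Theorem \ref{T1} bounds its right side by $Ct\Phi_r(R_t)$.
Monotonicity gives $\langle L_t^r\rangle\le C\Phi_r(R_t)$, after replacing $t$ by $2t$.
For $n\le\alpha t/2$ we have $\PP(A'_n>t)\le Ce^{-ct}$ and $N(\eta_n)\le n+1$.
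The identity for $N$, Theorem \ref{T1} and monotonicity therefore give $\langle(1+N_t)^r\rangle\ge c\Phi_r(R_t)$.
The added $1$ can be dropped, since $\PP(N_t\ge1)\ge\alpha(1-\beta)$ for $t\ge1$.
With $N_t\le L_t$, this proves (i).

For bounded monotone $g$, divide \eqref{see} by $t$ and let $t\to\infty$.
It follows that $1+L_t$ and $J_n$ have the same limiting law on $\{1,2,\dots,\infty\}$.
There are finitely many configurations of each length, and the empty queue is reachable from all of them when $\alpha<1$.
The assertions of (ii) for $\alpha\le\alpha_c$ thus follow from Theorem \ref{T1}(ii).
For $\alpha>\alpha_c$, \eqref{div} and \eqref{map} give $\liminf T'(n,1)/n>1/\alpha$, so $\liminf N_t/t>0$.
\hfill$\square$

\section{Conclusion}

For $\beta\ge\beta_c$, we have shown that the critical behavior of the EQP with renewal arrivals satisfying \eqref{class} is governed by the single number $\theta=d\sigma_0^2/\sigma^2$.
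The backward update has $\theta=d/\sqrt{1-p}$.
This proves the scenario that Arita and Schadschneider considered most likely \cite{AS2}.
On the straight part of the critical line, the growth exponent is independent of $\beta$, tends to $1/4$ as $p\to0$, and reaches zero at a threshold $p_c<1$.

The exact threshold $7/16$ is well below the numerical estimate.
A plausible reason is slow saturation.
At $p=0.6$, for example, the part of the stationary average coming from lengths above $\sqrt t$ decays only like $t^{-0.19}$.

We have not determined the amplitudes of the power laws.
We have also not treated the curved part $\beta<\beta_c$, or deterministic arrivals, for which the fluctuations of the departures are no longer negligible.

\appendix
\section{Growth rate of the strip}\label{app}

We prove the bound on $Z$ and the second relation in \eqref{flat}.
The integral representation used here is of the kind obtained by Barraquand \cite{Ba}; we include a short derivation.

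Introduce an integer $g_0\ge M$ and put $g_i=g_0+W_1(i)-W_2(i)$.
The sum of $c_1^{g_0}c_2^{g_{\ell-1}}$ over $g_0\ge M$ is the unnormalized density \eqref{dens} divided by $1-c_1c_2$.
The constraint $g_0\ge M$ says that the $i$th step of $W_2$ is at most $g_{i-1}$.
Apart from a factor $(1-a)^2$ per step, the sequence $(g_i)$ therefore has the transfer matrix
\[
 \mathcal Q(g,g')=\sum_{l=0}^{\min(g,g')}a^{g-l}a^{g'-l}.
\]
Write $D_b=|1-be^{i\varphi}|^2$ and $e_g=\sin((g+1)\varphi)/\sin\varphi$.
The $e_g$ are orthonormal for the measure $(2/\pi)\sin^2\varphi\,d\varphi$ on $[0,\pi]$.
Summing geometric series gives
\[
 \mathcal Qe=\frac e{D_a},\qquad \sum_gb^ge_g=\frac1{D_b},\qquad \sum_ge_g\sum_{l=0}^gb^l\,b'^{\,g-l}=\frac{1-bb'}{D_bD_{b'}} .
\]
We apply these for $c_1<1$; the case $c_1=1$ follows by continuity.
Since $c_2=a$,
\begin{align}\label{Z}
 Z=(1-ac_1)(1-a)^{2\ell-2}\,\frac2\pi\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{D_{c_1}D_a^{\ell}} .
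\end{align}
Exchanging $c_1$ and $c_2$ does not change $Z$.

Let $\langle\cdot\rangle_\ell$ denote the average with respect to the normalized integrand in \eqref{Z}.
Giving the first step of $W_1$ an extra weight $z^{W_1(1)}$, we find
\[
 \EE z^{W_1(1)}=\frac{1-ac_1z}{1-ac_1}\Big\langle\frac{D_a}{D_{az}}\Big\rangle_\ell .
\]
The increment $G[k+1,k+1]-G[k,k]$ is $W_1(1)$ plus a variable of mean $ac_1/(1-ac_1)$.
Differentiating at $z=1$ shows that its mean is $\mu_\ell-2$, where
\[
 \mu_\ell=1+\Big\langle\frac{1-a^2}{D_a}\Big\rangle_\ell .
\]
Thus $\EE[U(n+1,1)-U(n,1)]=\mu_\ell-\mu$.

Substitute $D_a=(1-a)^2(1+y)$, and put $y_*=4a/(1-a)^2$ and $y_0=y_*(1-c_1)^2/(4c_1)$. Then
\begin{align}\label{yint}
 Z=\frac{\beta}{\pi c_1\sqrt a\,\beta_c}\int_0^{y_*}\frac{\sqrt{y(1-y/y_*)}}{(y_0+y)(1+y)^\ell}\,dy,\qquad
 \mu_\ell=1+(\mu-1)\Big\langle\frac1{1+y}\Big\rangle_\ell .
\end{align}
The range $y\le c/\ell$ gives $Z\ge c\ell^{-3/2}$.
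We have $y_0=0$ exactly when $\beta=\beta_c$.
Near $y=0$, the factor multiplying $(1+y)^{-\ell}$ is therefore proportional to $y^{d-1}(1+O(y))$.
Laplace's method gives $\langle y\rangle_\ell=d/\ell+O(\ell^{-2})$ and $\langle y^2\rangle_\ell=O(\ell^{-2})$. Hence
\[
 \mu_\ell=\mu-\frac{d(\mu-1)}\ell+O(\ell^{-2})=\mu-\frac\kappa\ell+O(\ell^{-2}).
\]

For continuous time, fix $\ell$ and take discrete models with time step $\Delta t\to0$.
Give them hopping probability $p\Delta t$, and keep the ratio $\beta/\beta_c$ at its continuous-time value.
Multiply the weights and $U$ by $\Delta t$.
In \eqref{yint}, $y_*\to\infty$, $y_0\to(2\beta/p-1)^2$, and the prefactor of the integral has a positive limit.
The density bound $C\ell^{3/2}$ for rows and columns is thus uniform in $\Delta t$.
It implies tightness and uniform integrability of the increments of $U$.
A subsequential limit solves the recursion with exponential weights and satisfies the first relation in \eqref{flat}.
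Its mean increment is $\mu\langle(1+y)^{-1}\rangle_\ell-\mu=-d\mu/\ell+O(\ell^{-2})$, which is the second.

\end{document}
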